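# Margin Bounds for Horospherical Classifiers on Cartan-Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier that separates data of radius $R$ with margin $\gamma$ can be learned from about $R^2/\gamma^2$ examples, whatever the dimension. On Cartan-Hadamard manifolds, linear forms are often replaced by Busemann functions and hyperplanes by horospheres. We determine, for all symmetric spaces of non-positive curvature, whether the guarantee survives. It holds, with an absolute constant, on every product of Euclidean and hyperbolic spaces, for any number of factors, any dimensions and any curvatures. On a family of symmetric spaces, it holds exactly when the irreducible factors of rank at least two have bounded dimension. In particular, it fails for Symmetric Positive Definite matrices with the Affine-Invariant metric. On real hyperbolic space, we find the sample complexity up to a constant, and it stays bounded as $R\to\infty$. Finally, we show that no curvature pinching can replace the symmetry assumption.

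## 1 Introduction

The margin bound is one of the basic reasons why learning is possible in high dimension. If the data lie in a Euclidean ball of radius $R$ and a hyperplane separates them with margin $\gamma$, the effective dimension of the problem is of order at most $R^2/\gamma^2$ (Vapnik, 1998; Bartlett and Mendelson, 2002).

Many datasets are instead represented in hyperbolic spaces, in products of such spaces (Gu et al., 2019), or as Symmetric Positive Definite (SPD) matrices. All of these are Cartan-Hadamard manifolds. To extend the Sliced-Wasserstein distance to them, Bonet et al. (2024) use the Busemann function as a coordinate along a geodesic, in the role of $x\mapsto\langle x,\theta\rangle$. They collect its closed forms and show how it decomposes on products. The same substitution underlies the horospherical SVM (Fan et al., 2023) and several neural architectures (Sonoda et al., 2022; Murari et al., 2026).

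This raises a question that Bonet et al. do not consider: *does a horospherical margin control the sample complexity independently of the dimension?* To our knowledge, it was unanswered even for hyperbolic space. Counting parameters brings back the dimension, while linearizing in ambient coordinates costs a factor exponential in $R$. We settle the question on symmetric spaces by treating Busemann functions as the unit ball of a dual space and asking whether they satisfy a type 2 inequality.

**Contributions.** After some background in Section 2, we introduce the Busemann type constant in Section 3 and state the main result. If $D$ is the largest dimension of an irreducible factor of rank at least two, the best constant in front of $R^2/\gamma^2$ lies between $c\sqrt D$ and $CD\log^2(2D)$. In Section 4, we treat hyperbolic spaces, SPD matrices, other spaces of higher rank and products. We also construct almost hyperbolic manifolds on which the margin bound fails. Throughout, $c$ and $C$ denote positive absolute constants.

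## 2 Background

We refer to Bridson and Haefliger (1999), Helgason (1978) and Eberlein (1996) for the facts below.

### 2.1 Cartan-Hadamard Manifolds

**Busemann Functions.** Let $\mathcal M$ be a complete, simply connected Riemannian manifold of non-positive curvature. Fix an origin $o$, and let $S_o$ be the unit sphere of $T_o\mathcal M$. For $v\in S_o$, set
$$B^v(x)=\lim_{t\to\infty}\big(\operatorname{dist}(x,\exp_o(tv))-t\big).$$
The expression in the limit is non-increasing in $t$. The function $B^v$ is 1-Lipschitz and vanishes at $o$. The distance from $x$ to the horosphere $\{B^v=b\}$ equals $|B^v(x)-b|$. On $\mathbb R^d$, $B^v(x)=-\langle x,v\rangle$. The Busemann functions of a complete totally geodesic submanifold through $o$ are restrictions of those of $\mathcal M$.

**Products.** On $\mathcal M_1\times\dots\times\mathcal M_k$, a direction has the form $v=(\lambda_jv_j)_j$, with unit vectors $v_j$, $\lambda_j\ge0$ and $\sum_j\lambda_j^2=1$. By Bonet et al. (2024, Section 4.4),
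$$B^v(x)=\sum_j\lambda_jB^{v_j}(x_j).\tag{1}$$

### 2.2 Symmetric Spaces

A symmetric Cartan-Hadamard manifold is the product of a Euclidean space and of non-flat symmetric spaces that do not split further, called its *irreducible factors*. The *rank* of a factor is the largest dimension of a flat totally geodesic submanifold.

**Hyperbolic Spaces.** Up to scale, the factors of rank one are the real, complex and quaternionic hyperbolic spaces, and the 16-dimensional octonionic plane. In the first three cases, let $z=\sum_m\bar u_mv_m$ be the Hermitian product of $u,v\in S_o$. Then
$$\cosh\operatorname{dist}(\exp_o(ru),\exp_o(tv))=|\cosh r\cosh t-z\sinh r\sinh t|,$$
and therefore
$$B^v(\exp_o(ru))=\log|\cosh r-z\sinh r|.\tag{2}$$
In the real case we also use the Lorentz model $\mathbb L^d=\{x\in\mathbb R^{d+1}:[x,x]=1,\ x_0>0\}$, where $[x,y]=x_0y_0-\sum_{i\ge1}x_iy_i$. There, $B^v(x)=\log[x,(1,v)]$.

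**SPD Matrices.** The Affine-Invariant distance on $S_N^{++}(\mathbb R)$ is $\|\log(X^{-1/2}YX^{-1/2})\|_F$, and $o=I$. Let $A$ be symmetric with $\|A\|_F=1$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Set $\lambda_{N+1}=0$, and let $U_k$ have the first $k$ orthonormal eigenvectors as columns. Written with minors, the closed form of Bridson and Haefliger (1999, II.10) and Bonet et al. (2024, Section 4.3) reads
$$B^{-A}(X)=\sum_{k=1}^N(\lambda_k-\lambda_{k+1})\log\det(U_k^TXU_k).\tag{3}$$
It extends to repeated eigenvalues by continuity.

## 3 Horospherical Margins

The proofs for this section are in Appendix B.

### 3.1 Margin Dimension and Busemann Type

**Definition 1 (Margin dimension).** Points $x_1,\dots,x_n$ are *$\gamma$-shattered* if for every $\sigma\in\{\pm1\}^n$ there are $v\in S_o$ and $b\in\mathbb R$ such that $\sigma_i(B^v(x_i)-b)\ge\gamma$ for all $i$. We write $m_{\mathcal M}(R,\gamma)$ for the supremum of the sizes of $\gamma$-shattered sets in the closed ball of radius $R$ around $o$.

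This is the VC dimension of the partial concept class of horospheres with margin $\gamma$, and it is at least 1. By Alon et al. (2021), when it is at least 2, the realizable sample complexity at small error $\varepsilon$ and fixed confidence is $\Theta(m_{\mathcal M}(R,\gamma)/\varepsilon)$. Our lower bounds therefore apply to all learners, proper or not.

From now on, $\sigma_1,\dots,\sigma_n$ are independent uniform signs whenever they appear in an expectation.

**Definition 2 (Busemann type).** The constant $T(\mathcal M)$ is the least $T\in[0,\infty]$ such that, for all $n$ and all $x_1,\dots,x_n\in\mathcal M$,
$$\mathbb E\sup_{v\in S_o}\sum_{i=1}^n\sigma_iB^v(x_i)\le T\Big(\sum_{i=1}^n\operatorname{dist}(o,x_i)^2\Big)^{1/2}.$$

Rescaling the metric does not change $T(\mathcal M)$. On $\mathbb R^d$ the left side is $\mathbb E\|\sum_i\sigma_ix_i\|$, so $T(\mathbb R^d)\le1$.

**Proposition 3.** *For $0<\gamma\le R$, we have $m_{\mathcal M}(R,\gamma)\le(T(\mathcal M)+2)^2R^2/\gamma^2$.*

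Definition 2 also bounds the Rademacher complexity of Busemann functions on the ball by $T(\mathcal M)R/\sqrt n$. It thus gives the usual margin bounds for data that are not separable (Bartlett and Mendelson, 2002).

### 3.2 On Symmetric Spaces

Let $D(\mathcal M)$ be the largest dimension of an irreducible factor of rank at least two, with $D(\mathcal M)=1$ if there is no such factor.

**Theorem 4.** *Let $\mathcal M$ be a symmetric Cartan-Hadamard manifold and $D=D(\mathcal M)$.*

1. *We have $T(\mathcal M)\le C\sqrt D\log(2D)$. Hence, for all $0<\gamma\le R$,*
$$m_{\mathcal M}(R,\gamma)\le CD\log^2(2D)\,\frac{R^2}{\gamma^2}.$$
2. *For all sufficiently large $R$, we have $m_{\mathcal M}(R,R/4)\ge\sqrt D/16$.*

The upper bound does not depend on the number of factors, on their curvatures, or on the dimensions of the Euclidean and hyperbolic factors. Its dependence on $D$ cannot be improved beyond the logarithms, by Proposition 10.

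**Corollary 5.** *For a family of symmetric Cartan-Hadamard manifolds, the following are equivalent.*

1. *Some finite function $F$ satisfies $m_{\mathcal M}(R,\gamma)\le F(R/\gamma)$ for all members $\mathcal M$ and all $0<\gamma\le R$.*
2. *The same holds with $F(t)$ a constant multiple of $t^2$.*
3. *$D(\mathcal M)$ is bounded on the family.*

### 3.3 Related Works

**Large Margins in Hyperbolic Space.** Cho et al. (2019), Weber et al. (2020) and Tabaghi et al. (2021) classify with totally geodesic hyperplanes. The perceptron bound of Tabaghi et al. involves the Euclidean norm of the Lorentz coordinates, which is exponential in $R$. We note in Section 4.1 that such growth is unavoidable for hyperplanes. Fan et al. (2023) introduced large-margin horospherical classifiers and studied their optimization.

**Bounds Through the Dimension.** Bhusal et al. (2026) bound the VC dimension of balls in several geometries, including hyperbolic space. Jiang et al. (2026) prove empirical convergence for a statistical depth defined by horospheres. For Lipschitz classifiers on metric spaces, Gottlieb et al. (2014) give margin bounds exponential in the doubling dimension.

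**Margins Without Linear Structure.** Ashlagi et al. (2026) ask what structure makes margin-based learning dimension-free, and study metric and Banach spaces. Theorem 4 answers a question of this kind for non-positively curved symmetric spaces.

**Tools.** Definition 2 is modeled on Rademacher type in Banach spaces. Our main estimate uses two known descriptions of the Laplace kernel: as a Gaussian mixture (Schoenberg, 1938), and as the collision probability of a random tessellation (see O'Reilly and Tran, 2022). The kernel $\operatorname{Re}\sqrt{1-z}$ in Appendix C.1 is the spherical analogue of the negative-type metric of Lee and Naor (2006) on the Heisenberg group.

## 4 Examples of Horospherical Margin Bounds

The proofs for this section are in Appendix C.

### 4.1 Hyperbolic Spaces

**Theorem 6.** *Every real, complex or quaternionic hyperbolic space satisfies $T(\mathcal M)\le C$.*

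Far from the origin, (2) behaves like the logarithm of a distance between directions, cut off at a scale exponentially small in $r$. Its Lipschitz constant is then exponential in $r$, so contraction alone does not suffice. We slice the set of directions by random hyperplanes arriving over time, which organizes it into a random tree. The logarithm becomes an average of functions on trees, whose pseudo-dimension is at most one, plus a remainder of bounded kernel norm at each cutoff scale.

On a single real hyperbolic space, the radius can be removed altogether. Let $\mathcal C=\{w:[w,w]\ge0,\ w_0\ge0\}$. The functions $\log[\cdot,w]$ with $w\in\mathcal C$ include all the functions $B^v-b$.

**Proposition 7.** *Let $x_1,\dots,x_n\in\mathbb L^d$ and $t_1,\dots,t_n\in\mathbb R$. Suppose that for every $\sigma\in\{\pm1\}^n$, some $w\in\mathcal C$ satisfies $\sigma_i(\log[x_i,w]-t_i)\ge\gamma$ for all $i$. Then*
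$$n\le2+\frac{64}{(e^{2\gamma}-1)^2}.$$

**Theorem 8.** *On the real hyperbolic space of dimension $d$ and curvature $-\kappa^2$, for $0<\gamma\le R\le\infty$ and up to absolute constants,*
$$m_{\mathcal M}(R,\gamma)\asymp\min\Big\{d,\ 1+\frac{\min(R,1/\kappa)^2}{\gamma^2}\Big\}.$$

**A Convex Learner.** Take $\kappa=1$ and data separated by a horosphere with margin $\gamma$. Find $w\in\mathcal C$ with $[x_i,w]\le e^{-\gamma}$ on the negative examples and $[x_i,w]\ge e^\gamma$ on the positive ones. This is a feasible second-order cone program. Then predict the sign of $\log[x,w]$.

Proposition 7 bounds the fat-shattering dimension of this class. By Bartlett (1998, Theorem 1), with probability $1-\delta$ the error after $n$ examples is
$$O\Big(\frac{(1+\gamma^{-2})\log^2n+\log(1/\delta)}{n}\Big),$$
for any dimension and any radius.

**Geodesic Hyperplanes.** Bonet et al. (2024) also consider the geodesic projection, whose level sets in $\mathbb L^d$ are totally geodesic hyperplanes. These behave very differently. The signed distance from $\exp_o(Re_i)$ to the hyperplane through $o$ with normal $\sigma/\sqrt n$ is $\sigma_i\operatorname{arcsinh}(\sinh R/\sqrt n)$. Hyperplanes therefore shatter $\min\{d,\lfloor\sinh^2R/\sinh^2\gamma\rfloor\}$ points with margin $\gamma$.

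### 4.2 Symmetric Positive Definite Matrices and Higher Rank

With the Log-Euclidean metric, $S_N^{++}(\mathbb R)$ is isometric to a Euclidean space, so the classical bound holds. With the Affine-Invariant metric it fails, even for diagonal data.

**Proposition 9.** *For $\mathcal M=S_N^{++}(\mathbb R)$ with the Affine-Invariant metric,*
$$m_{\mathcal M}(R,\gamma)\ge\min\Big\{N-1,\ \Big\lfloor\frac{e^R-1}{e^{2\gamma}-1}\Big\rfloor\Big\}.$$
*In particular, $m_{\mathcal M}(R,R/4)\ge N-1$ as soon as $R\ge2\log N$.*

The same obstruction appears in every irreducible space of higher rank and large dimension. Let $\mathcal Y_q=SO_0(2,q)/(SO(2)\times SO(q))$. For $q\ge3$, it is irreducible, of rank two and of dimension $2q$.

**Proposition 10.** *For $q\ge3$ and all sufficiently large $R$, we have $m_{\mathcal Y_q}(R,R/4)\ge q-1$. If $\mathcal M$ is an irreducible symmetric space of rank at least two and dimension $D$, then $m_{\mathcal M}(R,R/4)\ge\sqrt D/16$ for all sufficiently large $R$.*

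**Proposition 11.** *Every irreducible factor $\mathcal M$ of dimension $D$ satisfies $T(\mathcal M)\le C\sqrt D\log(2D)$.*

### 4.3 Products of Hadamard Manifolds

Definition 2 uses the sum of the squared radii, and not their maximum, so that it passes to products.

**Proposition 12.** *For any Cartan-Hadamard manifolds,*
$$T(\mathcal M_1\times\dots\times\mathcal M_k)^2\le1+\max_jT(\mathcal M_j)^2.$$

Thus $m_{\mathcal M}(R,\gamma)\le CR^2/\gamma^2$ on every product of Euclidean and hyperbolic spaces. This is sharp once there are $k\ge R^2/\gamma^2$ factors. The product then contains a flat $\mathbb R^k$, in which the points $Re_i$, for $i\le R^2/\gamma^2$, are $\gamma$-shattered.

### 4.4 Manifolds of Pinched Curvature

Theorem 6 cannot be derived from curvature bounds alone.

**Theorem 13.** *For every $\eta\in(0,1)$ there is $\gamma>0$ with the following property. In every dimension $d\ge2$, some Cartan-Hadamard manifold with sectional curvatures in $[-1-\eta,-1+\eta]$ satisfies $m_{\mathcal M}(1,\gamma)\ge\lfloor d/13\rfloor$.*

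## 5 Future Works and Discussions

We characterized the symmetric spaces on which horospherical classifiers obey the Euclidean margin bound, and found the exact order of the margin dimension on real hyperbolic space.

Two questions remain. First, we do not determine the best constant for each individual space of higher rank. For $S_N^{++}(\mathbb R)$, our bounds place it between $cN$ and $CN^2\log^2N$. Second, the convex learner covers a single real hyperbolic factor. For products our guarantee is statistical, and we do not give an efficient algorithm attaining it.

## Appendix A. Useful Lemmas

For a bounded family $F=(F_i(v))_{i\le n,\,v\in V}$, write $\operatorname{Rad}(F)=\mathbb E\sup_v\sum_i\sigma_iF_i(v)$. This is a seminorm in $F$. It is unchanged when a constant is added to some $F_i$, and it is the supremum of its values on finite subsets of $V$. The *pseudo-dimension* of $F$ is the VC dimension of the sets $\{(i,s):F_i(v)>s\}$, for $v\in V$.

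**Lemma 14.**

(a) *If $F_i(v)=\langle a_i,b(v)\rangle$ in a Hilbert space and $\|b(v)\|\le1$, then $\operatorname{Rad}(F)\le(\sum_i\|a_i\|^2)^{1/2}$. In particular, $\operatorname{Rad}(k(u_i,v))\le\sqrt n$ for a positive definite kernel $k$ with unit diagonal.*

(b) *If $|F_i(v)-F_i(v')|^2\le L^2\sum_{l=1}^p|G_i^l(v)-G_i^l(v')|^2$ for all $i,v,v'$, then $\operatorname{Rad}(F)\le\sqrt2L\sum_l\operatorname{Rad}(G^l)$.*

(c) *If $F$ has pseudo-dimension at most $p\ge1$ and $|F_i(v)|\le r_i$ for all $i,v$, then $\mathbb E\sup_v|\sum_i\sigma_iF_i(v)|\le C\sqrt p\,\|r\|_2$.*

Part (a) follows from the Cauchy-Schwarz inequality. Part (b) follows from the vector contraction inequality of Maurer (2016). Part (c) combines Theorem 2.6.7 and Corollary 2.2.8 of van der Vaart and Wellner (1996).

**Lemma 15** (Warren, 1968; Goldberg and Jerrum, 1995). *If $m\ge p$, then $m$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables take at most $(8e\Delta m/p)^p$ sign patterns in $\{-,0,+\}^m$.*

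The next lemma is our main estimate.

**Lemma 16.** *Let $u_1,\dots,u_n$ and $V$ lie in the unit ball of a real Hilbert space, and let $0<\delta_i\le1$. Then*
$$\operatorname{Rad}\big(\log(\delta_i^2+\|u_i-v\|^2)\big)\le C\Big(\sum_i\big(1+\log(1/\delta_i)\big)^2\Big)^{1/2}.$$

**Proof.** We may take $V$ finite, and hence the space finite-dimensional. Put $j_i=1+\lfloor\log(1/\delta_i)\rfloor$, $J=(\sum_ij_i^2)^{1/2}$ and $n_j=\#\{i:j_i=j\}$. It suffices to prove the bound $CJ$. By the Cauchy-Schwarz inequality,
$$\sum_{j\ge1}\sqrt{n_j}\le\Big(\sum_jj^{-2}\Big)^{1/2}\Big(\sum_jj^2n_j\Big)^{1/2}\le2J.\tag{4}$$

*Decomposition.* Let $k(\rho)=1/(1+\rho^2)$, and define
$$L_j(\rho)=\int_0^j\exp(-e^s\rho)\,ds,\qquad \Delta_j(\rho)=\int_0^jk(e^s\rho)\,ds-L_j(\rho).$$
The derivative of $s\mapsto\log(e^{-2s}+\rho^2)$ is $-2k(e^s\rho)$. Hence, with $\theta_i=\delta_i^2e^{2j_i}-1\in[0,e^2]$,
$$\log(\delta_i^2+\rho^2)=-\log k(\rho)+\log\big(1+\theta_ik(e^{j_i}\rho)\big)-2\Delta_{j_i}(\rho)-2L_{j_i}(\rho).\tag{5}$$
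We substitute $\rho=\|u_i-v\|\le2$ and bound each term.

*Kernel terms.* Let $G_s(\rho)=\exp(-e^{2s}\rho^2)$. Let $e^{2X}$ be a standard exponential variable, and let $e^{2Y}=1/(2g^2)$ with $g$ standard normal. Both $X$ and $Y$ are integrable, and
$$k(\rho)=\mathbb E\,G_X(\rho),\qquad e^{-\rho}=\mathbb E\,G_Y(\rho).$$
In particular, $k(e^s\|u-v\|)$ is a positive definite kernel with unit diagonal.

The first term of (5) is a 5-Lipschitz function of $k(\rho)\in[1/5,1]$. The second is an $e^2$-Lipschitz function of $k(e^{j_i}\rho)\ge0$. For the third,
$$\Delta_j(\rho)=\int_{\mathbb R}G_s(\rho)\mu_j(s)\,ds,\qquad \mu_j(s)=\mathbb P(X<s<X+j)-\mathbb P(Y<s<Y+j),$$
and $\int|\mu_j|\le2\mathbb E|X-Y|\le C$, uniformly in $j$.

By Lemma 14(a,b), these three terms contribute at most $C\sqrt{n_j}$ on the group $\{i:j_i=j\}$. By (4), they contribute at most $CJ$ in total.

*Tree term.* A *cut* is a pair $(\omega,t)$, with $\omega$ uniform on the unit sphere and $t$ independent and uniform on $[-1,1]$. It separates $u$ and $v$ if exactly one of $\langle\omega,u\rangle$ and $\langle\omega,v\rangle$ exceeds $t$. In the unit ball this has probability $\alpha\|u-v\|$, where $\alpha>0$ depends only on the dimension.

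Let independent cuts arrive at the times of a Poisson process of rate $1/\alpha$. Let $\tau(u,v)$ be the first time at which $u$ and $v$ are separated. Then
$$\mathbb P(\tau(u,v)>t)=e^{-t\|u-v\|},\qquad \tau(u,w)\ge\min\{\tau(u,v),\tau(v,w)\}.\tag{6}$$
The inequality holds because a cut separating $u$ from $w$ separates $v$ from one of them. The first identity gives
$$L_{j_i}(\|u_i-v\|)=\mathbb E\,F_i^\tau(v),\qquad F_i^\tau(v)=\min\{j_i,\log_+\tau(u_i,v)\}.$$

Fix $\tau$. We claim that $F^\tau$ has pseudo-dimension at most one. Only pairs $(i,s)$ with $0\le s<j_i$ can belong to a shattered set, and for these, $F_i^\tau(v)>s$ means $\tau(u_i,v)>e^s$.

Take two such pairs $(i,s)$ and $(i',s')$, with $s\le s'$. If some $v$ satisfies both inequalities, then $\tau(u_i,u_{i'})>e^s$ by (6). Applying (6) again, every $v'$ that satisfies the second inequality also satisfies the first. So the two pairs are not shattered.

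Lemma 14(c) gives $\operatorname{Rad}(F^\tau)\le CJ$. Averaging over $\tau$ bounds the last term of (5). ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 3

Let $x_1,\dots,x_n$ be $\gamma$-shattered in the ball of radius $R$. Since $|B^v(x_i)|\le R$, we may always choose $|b|\le R+\gamma\le2R$. For every $\sigma$,
$$n\gamma\le\sup_v\sum_i\sigma_iB^v(x_i)+2R\Big|\sum_i\sigma_i\Big|.$$
Taking expectations gives $n\gamma\le(T(\mathcal M)+2)R\sqrt n$. ∎

### B.2 Proof of Theorem 4 and Corollary 5

The Euclidean factor has $T\le1$. Factors of rank one have $T\le C$, by Theorem 6 and, for the octonionic plane, by Proposition 11. The other factors have $T\le C\sqrt D\log(2D)$ by Proposition 11. Propositions 12 and 3 now give part 1.

Part 2 is trivial if $D=1$. Otherwise it follows from Proposition 10, since each factor is totally geodesic.

In the corollary, part 1 shows that 3 implies 2, and 2 clearly implies 1. If 1 holds, part 2 gives $\sqrt{D(\mathcal M)}\le16F(4)$. ∎

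## Appendix C. Proofs of Section 4

### C.1 Proof of Theorem 6

Real and complex hyperbolic spaces are totally geodesic in quaternionic ones, so we treat the quaternionic case. Write $x_i=\exp_o(r_iu_i)$. By subadditivity, we may handle the indices with $r_i\le1$ and $r_i>1$ separately.

Let $z^0,\dots,z^3$ be the real coordinates of the Hermitian product $z$ of $u$ and $v$. For $l=1,2,3$, right multiplication by the $l$-th imaginary unit is a complex structure on $T_o\mathcal M$. Its Hermitian product is $z_l=z^0+\mathrm iz^l$. In particular, each $z^l$ is the real inner product of $v$ with a unit vector depending only on $u$.

*Points near the origin.* Let $r\le1$. Since $|\cosh r-z\sinh r|\ge e^{-r}$, the function (2) is Lipschitz in $z$ with constant $e^r\sinh r\le4r$. Apply Lemma 14(b) to the four families $r_iz^l(u_i,v)$, and then Lemma 14(a). These points contribute at most $16\sqrt2\,\|r\|_2$.

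*Points far from the origin.* Let $r>1$. Set $w=1-z$ and $\delta^2=2/(e^{2r}-1)$, so that $e^{-r}\le\delta\le1$. Then (2) becomes
$$B^v(x)=\log\sinh r+\log|\delta^2+w|.$$
We express $|\delta^2+w|$ through four squared Hilbert distances,
$$a=1-z^0,\qquad h_l=\operatorname{Re}\sqrt{1-z_l}\quad(l=1,2,3).$$

Clearly $a=\|u-v\|^2/2$. On the closed unit disk, $1-\sqrt{1-\zeta}=\sum_{m\ge1}c_m\zeta^m$, with $c_m\ge0$ and $\sum_mc_m=1$. Taking tensor powers for the $l$-th complex structure, $\Phi_l(u)=\bigoplus_m\sqrt{c_m}\,u^{\otimes m}$ is a unit vector, and $h_l=\|\Phi_l(u)-\Phi_l(v)\|^2/2$. Lemma 16, with cutoffs $\delta_i$ and $\sqrt{\delta_i}$, therefore gives
$$\operatorname{Rad}\big(\log(\delta_i^2+a(u_i,v))\big)\le C\|r\|_2,\qquad \operatorname{Rad}\big(\log(\delta_i+h_l(u_i,v))\big)\le C\|r\|_2.\tag{7}$$

We have $2h_l^2=|1-z_l|+a$, so $0\le a\le h_l^2$. Also $|w|^2=\sum_l|1-z_l|^2-2a^2$. Hence
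$$|\delta^2+w|^2=\delta^4Q(a/\delta^2,h/\delta),\qquad Q(a,h)=1+2a+\sum_{l=1}^3(2h_l^2-a)^2-2a^2.$$

Consider $Q$ on $\Omega=\{h_l\ge0,\ 0\le a\le\min_lh_l^2\}$, and put $M=\max_lh_l^2$. Each square in the sum is at least $h_l^4\ge a^2$. Thus $Q\ge1+M^2\ge(1+M)^2/2$. Moreover,
$$(1+a)|\partial_aQ|=(1+a)\Big|2+2a-4\sum_lh_l^2\Big|\le12(1+M)^2,$$
$$(1+h_l)|\partial_{h_l}Q|=8h_l(1+h_l)(2h_l^2-a)\le32(1+M)^2.$$
So, in the variables $\log(1+a)$ and $\log(1+h_l)$, all partial derivatives of $\log Q$ are bounded by 64.

Any two points of $\Omega$ are joined inside $\Omega$ by a path that is monotone in each variable: raise the $h_l$ that must increase, then move $a$, then lower the other $h_l$. Therefore $B^v(x_i)$ is a 64-Lipschitz function of the four quantities in (7), for the Euclidean norm. Lemma 14(b) concludes the proof. ∎

### C.2 Proof of Proposition 7

Put $y_i=e^{\gamma-t_i}x_i$. The condition for $\sigma_i=-1$ is $[y_i,w]\le1$, and the condition for $\sigma_i=1$ is $[y_i,w]\ge e^{2\gamma}$.

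Choose indices $a,b$, possibly equal, that maximize $\mu=[y_a,y_b]$. After a Lorentz transformation preserving $\mathcal C$, we have $y_a+y_b=(s,0,\dots,0)$ with $s>0$ and $s^2\ge2\mu$. For every $i$,
$$(y_i)_0=[y_i,y_a+y_b]/s\le2\mu/s\le s,$$
so the Euclidean norm of $y_i$ is at most $\sqrt2s$.

Fix $\sigma_a=\sigma_b=-1$, and draw the remaining $k\ge n-2$ signs at random. The corresponding $w$ satisfies $w_0=[y_a+y_b,w]/s\le2/s$, so $\|w\|\le2\sqrt2/s$. Summing over the $k$ random signs,
$$k\,\frac{e^{2\gamma}-1}2\le\mathbb E\sum_i\sigma_i\Big([y_i,w]-\frac{e^{2\gamma}+1}2\Big)\le\frac{2\sqrt2}s\,\mathbb E\Big\|\sum_i\sigma_iy_i\Big\|\le4\sqrt k.$$
Hence $k\le64/(e^{2\gamma}-1)^2$. ∎

### C.3 Proof of Theorem 8

Rescale so that $\kappa=1$. There are three upper bounds.

- The functions $e^{B^v-b}$ lie in a vector space of dimension $d+1$, whose pseudo-dimension is $d+1$. Thus $m_{\mathcal M}\le d+1$.
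- Theorem 6 and Proposition 3 give $m_{\mathcal M}\le CR^2/\gamma^2$.
- Proposition 7 gives $m_{\mathcal M}\le2+16/\gamma^2$.

For the lower bound, let $r=\min(R,1)$, $n\le d$, $x_i=\exp_o(re_i)$ and $v=-\sum_i\sigma_ie_i/\sqrt n$. By (2),
$$B^v(x_i)=\log\big(\cosh r+\sigma_i\sinh r/\sqrt n\big).$$
Half the gap between the two possible values is $\operatorname{arctanh}(\tanh r/\sqrt n)\ge r/(2\sqrt n)$. Hence $m_{\mathcal M}\ge\min\{d,\lfloor r^2/(4\gamma^2)\rfloor\}$. We also have $m_{\mathcal M}\ge1$. ∎

### C.4 Proof of Proposition 9

Let $n\le N-1$ and $X_i=I+(e^R-1)e_ie_i^T$, which is at distance $R$ from $I$. For $S=\{i:\sigma_i=1\}$, define the unit vector
$$w=n^{-1/2}\sum_{i\in S}e_i+\sqrt{1-|S|/n}\;e_{n+1}.\tag{8}$$
By (3), $X\mapsto\log w^TXw$ is the Busemann function of the direction $-ww^T$. At $X_i$ it equals $\log(1+(e^R-1)/n)$ if $i\in S$, and 0 otherwise. The gap is at least $2\gamma$ when $n\le(e^R-1)/(e^{2\gamma}-1)$. For $\gamma=R/4$, this ratio equals $e^{R/2}+1$. ∎

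### C.5 Proof of Proposition 10

*The space $\mathcal Y_q$.* Let $f_1,f_2,e_1,\dots,e_q$ be the standard basis of $\mathbb R^{q+2}$, and let $J=\operatorname{diag}(1,1,-1,\dots,-1)$. Up to scale, $\mathcal Y_q$ is the totally geodesic submanifold $\{X\in S_{q+2}^{++}(\mathbb R):JX^{-1}J=X\}$.

For a unit vector $a$ with $a^TJa=0$, the matrix $H_a=aa^T-Jaa^TJ$ is tangent to $\mathcal Y_q$ at $I$ and has norm $\sqrt2$. By (3) and Cramer's rule, the Busemann function of the direction $-H_a/\sqrt2$ is
$$\tfrac1{\sqrt2}\big(\log a^TXa+\log a^TJX^{-1}Ja\big),$$
which equals $\sqrt2\log a^TXa$ on $\mathcal Y_q$.

Let $n=q-1$, $a_i=(f_1+e_i)/\sqrt2$ and $X_i=\exp(sH_{a_i})$, with $s=R/\sqrt2$. Each $X_i$ is at distance $R$ from $I$. Take $a=(f_2+w)/\sqrt2$, with $w$ as in (8). Since $\langle a_i,a\rangle=-\langle Ja_i,a\rangle=w_i/2$,
$$a^TX_ia=1+w_i^2\sinh^2(s/2).$$
The Busemann function thus vanishes at $X_i$ for $i\notin S$. For $i\in S$ it equals $\sqrt2\log(1+\sinh^2(s/2)/n)$, which is $R-O(1)$ as $R\to\infty$ with $n$ fixed. For large $R$ the gap exceeds $R/2$.

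*General case.* The claim is trivial for $D\le256$. Exceptional spaces have dimension at most 248. So for $D>256$, Cartan's classification (Helgason, 1978, Chapter X) leaves the following isometry algebras:
$$\mathfrak{sl}(k,\mathbb R),\ \mathfrak{sl}(k,\mathbb C),\ \mathfrak{sl}(k,\mathbb H),\ \mathfrak{sp}(k,\mathbb R),\ \mathfrak{sp}(k,\mathbb C),\ \mathfrak{so}(k,\mathbb C),\ \mathfrak{so}^*(2k),$$
and $\mathfrak{so}(p,k)$, $\mathfrak{su}(p,k)$, $\mathfrak{sp}(p,k)$ with $2\le p\le k$. In each case $D\le4k^2$, so $k>8$.

Each of these algebras contains $\mathfrak{so}(2,k-2)$. Indeed, the first five contain $\mathfrak{sl}(k,\mathbb R)$, the next two contain $\mathfrak{so}(k,\mathbb C)$, and the last three contain $\mathfrak{so}(p,k)$.

A Cartan decomposition of a semisimple subalgebra extends to the ambient semisimple algebra (Mostow, 1955). Hence $\mathcal M$ contains a totally geodesic rescaled copy of $\mathcal Y_{k-2}$, which passes through $o$ after an isometry. The ratio $R/\gamma$ is scale invariant, so for large $R$,
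$$m_{\mathcal M}(R,R/4)\ge k-3\ge\sqrt D/2-3\ge\sqrt D/16.\qquad∎$$

### C.6 Proof of Proposition 11

After rescaling, the adjoint representation identifies $\mathcal M$ with a totally geodesic submanifold $\exp(\mathfrak p)\subset S_N^{++}(\mathbb R)$ (Eberlein, 1996, Section 2.6). Here $\mathfrak p$ is a $D$-dimensional space of traceless symmetric matrices, and $D<N\le D(D+1)/2$.

Every $A\in\mathfrak p$ is orthogonally conjugate to some $H$ in a fixed commutative subspace $\mathfrak a\subset\mathfrak p$. Its eigenvalues are therefore $\mu_1(H),\dots,\mu_N(H)$, for fixed linear forms $\mu_l$ on $\mathfrak a$.

Put $\omega_k=\sqrt{\min(k,N-k)}$. Let $\mathcal F$ consist of the functions
$$X\mapsto\omega_k^{-1}\log\det(U_k^TXU_k),$$
for $A\in\mathfrak p$ and $1\le k<N$ with $\lambda_k>\lambda_{k+1}$.

*Reduction to $\mathcal F$.* Since $\det X=1$, formula (3) writes each Busemann function as a non-negative combination of elements of $\mathcal F$. The total weight is
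$$\sum_{k<N}(\lambda_k-\lambda_{k+1})\omega_k=\sum_{k\le N}\lambda_k(\omega_k-\omega_{k-1})\le\sqrt{2(1+\log N)}.$$

*Envelope.* By interlacing, $\log\det(U_k^TXU_k)$ lies between two sums of $k$ eigenvalues of $\log X$. As $\log X$ is traceless, any such sum has absolute value at most $\omega_k\|\log X\|_F$. Thus $|f(X)|\le\operatorname{dist}(I,X)$ for all $f\in\mathcal F$.

*Pseudo-dimension.* Let $E\subset\{1,\dots,N\}$ index the $N-k$ smallest values $\mu_l(H)$, and put $Y=\prod_{l\in E}(A-\mu_l(H)I)$. Then $Y=U_k\Lambda U_k^T$, with $\Lambda$ diagonal and invertible. Writing $s_k$ for the sum of the principal $k\times k$ minors, we get
$$\det(U_k^TXU_k)=s_k(YXY)/s_k(Y^2).$$
For fixed $E$, $X$ and $t$, the inequality $f(X)>t$ is therefore a polynomial inequality of degree at most $2N^2$ in $(A,H)$, which has at most $2D$ coordinates.

The set $E$ is determined by $k$ and by the signs of the forms $\mu_l-\mu_{l'}$ at $H$. By Lemma 15, it takes at most $N(8eN^2)^{2D}$ values. If $m\ge2D$ pairs $(X_i,t_i)$ are shattered, a second use of Lemma 15 gives
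$$2^m\le N(8eN^2)^{2D}\,(8eN^2m/D)^{2D},$$
whence $m\le CD\log N$.

Lemma 14(c) now yields $T(\mathcal M)\le C\sqrt D\log N\le C\sqrt D\log(2D)$. ∎

### C.7 Proof of Proposition 12

Write $x_i=(x_{ij})_j$, $r_{ij}=\operatorname{dist}(o_j,x_{ij})$ and $Z_j=\sup_{v_j}\sum_i\sigma_iB^{v_j}(x_{ij})$. We have $\mathbb EZ_j\ge0$. Changing $\sigma_i$ changes $Z_j$ by at most $2r_{ij}$, so the Efron-Stein inequality gives $\operatorname{Var}Z_j\le\sum_ir_{ij}^2$. Hence
$$\mathbb EZ_j^2\le\big(1+T(\mathcal M_j)^2\big)\sum_ir_{ij}^2.$$
By (1) and the Cauchy-Schwarz inequality,
$$\mathbb E\sup_v\sum_i\sigma_iB^v(x_i)\le\mathbb E\Big(\sum_jZ_j^2\Big)^{1/2}\le\Big(\sum_j\mathbb EZ_j^2\Big)^{1/2}.$$
Since $\sum_jr_{ij}^2=\operatorname{dist}(o,x_i)^2$, the result follows. ∎

### C.8 Proof of Theorem 13

Let $n=\lfloor d/13\rfloor$. We may assume $n\ge2$. Choose unit vectors $w_\sigma$, for $\sigma\in\{\pm1\}^n$, orthogonal to $e_1,\dots,e_n$ and with $|\langle w_\sigma,w_{\sigma'}\rangle|\le1/2$ for $\sigma\ne\sigma'$. They exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $4^ne^{-12n/8}<1$.

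*Construction.* In $\mathbb L^d$, with its metric $g$, let $x_i=\exp_o(e_i)$ and $y_\sigma(t)=\exp_o(tw_\sigma)$. Let $\Pi_{i,\sigma}$ be the totally geodesic plane through $o$ spanned by $e_i$ and $w_\sigma$. Let $z_{i,\sigma}\in\Pi_{i,\sigma}$ be the point at distance 1 from $x_i$ on the ray asymptotic to $y_\sigma$. Its spatial coordinates are
$$e^{-1}\sinh(1)\,e_i+\tanh(1)\,w_\sigma.$$
For $(i',\sigma')\ne(i,\sigma)$, the component of this vector orthogonal to $e_{i'}$ and $w_{\sigma'}$ has norm at least $e^{-1}\sinh1>\sinh0.4$. So $z_{i,\sigma}$ is at distance more than $0.4$ from $\Pi_{i',\sigma'}$. The balls of radius $0.2$ around the points $z_{i,\sigma}$ are therefore disjoint, and each meets only its own plane.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $[0,0.1]$ and to 0 on $[0.2,\infty)$. For $0<\varepsilon\le1$, set
$$\varphi=\sum_{(i,\sigma):\,\sigma_i=1}\chi\big(\operatorname{dist}(\cdot,z_{i,\sigma})\big),\qquad g'=e^{2\varepsilon\varphi}g.$$
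The metric $g'\ge g$ is complete. Each summand has Hessian eigenvalues $\chi''(r)$ and $\chi'(r)\coth r$. So the gradient of $\varphi$ and the operator norm of its Hessian are bounded independently of $d$.

With $f=\varepsilon\varphi$ and $g$-orthonormal vectors $a,b$, the new sectional curvature is
$$e^{-2f}\big(-1-\nabla^2f(a,a)-\nabla^2f(b,b)+df(a)^2+df(b)^2-\|\nabla f\|^2\big).$$
It lies within $C\varepsilon$ of $-1$. Choose $\varepsilon$ with $C\varepsilon\le\eta$.

*Shattering.* The ray $y_\sigma$ and the segment from $o$ to $x_i$ each lie in at least two of the planes, so $\varphi$ vanishes on them. Hence $y_\sigma$ remains a unit-speed minimizing ray, and $x_i$ remains at distance 1 from $o$. Let $B$ and $B'$ be the Busemann functions of $y_\sigma$ for $g$ and $g'$. We have $B(x_i)=\beta:=\log\cosh1$ for all $i$.

If $\sigma_i=-1$, then $\varphi$ vanishes on $\Pi_{i,\sigma}$, so $B'(x_i)=\beta$.

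If $\sigma_i=1$, take any path from $x_i$ to $y_\sigma(t)$, with $t$ large. Balls and distances below refer to $g$.

- Suppose the path enters the ball of radius $0.05$ around $z_{i,\sigma}$. It then has length at least $0.1$ inside $\{\varphi=1\}$. Its $g'$-length is at least $\operatorname{dist}(x_i,y_\sigma(t))+0.1\varepsilon\ge t+\beta+0.1\varepsilon$.
- Otherwise, it meets the unit sphere around $x_i$ at a point $p$ with $\operatorname{dist}(p,z_{i,\sigma})\ge0.05$. The angle at $x_i$ between $p$ and $z_{i,\sigma}$ is then bounded below by an absolute constant. Formula (2), based at $x_i$, gives $B(p)\ge\beta-1+c$. The $g'$-length is at least $1+\operatorname{dist}(p,y_\sigma(t))\ge1+t+B(p)\ge t+\beta+c$.

Thus $B'(x_i)\ge\beta+2\gamma$, where $\gamma=\frac12\min(0.1\varepsilon,c)$ depends only on $\eta$. Taking $b=\beta+\gamma$ shows that $x_1,\dots,x_n$ are $\gamma$-shattered. ∎

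## References

- N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
- Y. Ashlagi, R. Livni, S. Moran and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.
- P. Bartlett. The sample complexity of pattern classification with neural networks. *IEEE Trans. Inf. Theory*, 1998.
- P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities. *JMLR*, 2002.
- G. Bhusal, D. Do, E. Merkurjev, K. Miller and S. Wojtowytsch. VC-dimension of distance-ball classifiers in geometric machine learning. arXiv:2611.13337, 2026.
- C. Bonet, L. Drumetz and N. Courty. Sliced-Wasserstein distances and flows on Cartan-Hadamard manifolds. arXiv:2403.06560, 2024.
- M. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
- H. Cho, B. DeMeo, J. Peng and B. Berger. Large-margin classification in hyperbolic space. *AISTATS*, 2019.
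- P. Eberlein. *Geometry of Nonpositively Curved Manifolds*. University of Chicago Press, 1996.
- X. Fan, C.-H. Yang and B. Vemuri. Horospherical decision boundaries for large margin classification in hyperbolic space. *NeurIPS*, 2023.
- P. Goldberg and M. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- L.-A. Gottlieb, A. Kontorovich and R. Krauthgamer. Efficient classification for metric data. *IEEE Trans. Inf. Theory*, 2014.
- A. Gu, F. Sala, B. Gunel and C. Ré. Learning mixed-curvature representations in product spaces. *ICLR*, 2019.
- S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.
- Y. Jiang, X. Chang and C. Mostajeran. Horospherical depth and Busemann median on Hadamard manifolds. arXiv:2604.18242, 2026.
- J. Lee and A. Naor. $L_p$ metrics on the Heisenberg group and the Goemans-Linial conjecture. *FOCS*, 2006.
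- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- G. Mostow. Some new decomposition theorems for semi-simple groups. *Mem. Amer. Math. Soc.*, 1955.
- D. Murari, M. Ghirardelli, B. Adcock, E. Celledoni, B. Owren and C.-B. Schönlieb. 1-Lipschitz neural networks on Hadamard manifolds. arXiv:2607.19335, 2026.
- E. O'Reilly and N. Tran. Stochastic geometry to generalize the Mondrian process. *SIAM J. Math. Data Sci.*, 2022.
- I. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 1938.
- S. Sonoda, I. Ishikawa and M. Ikeda. Fully-connected network on noncompact symmetric space and ridgelet transform based on Helgason-Fourier analysis. *ICML*, 2022.
- P. Tabaghi, C. Pan, E. Chien, J. Peng and O. Milenkovic. Linear classifiers in product space forms. Preprint, 2021.
- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
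- V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
- M. Weber, M. Zaheer, A. Rawat, A. Menon and S. Kumar. Robust large-margin learning in hyperbolic space. *NeurIPS*, 2020.
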